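\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A telescoping proof of the small-gain theorem for exponential incremental input/output-to-state stability of finite discrete-time networks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We give a short proof of a small-gain theorem of Gatke, Schiller, and M\"uller on exponential incremental input/output-to-state stability (i-IOSS). The theorem states that a finite network of nonlinear discrete-time systems is exponentially i-IOSS if every subsystem satisfies an exponentially discounted i-IOSS estimate with linear gains and the gain matrix has spectral radius less than one. The proof is a single induction over time: when the desired bound is inserted into the local estimates, the sums telescope. The only auxiliary fact is the convergence of the Neumann series, and all constants are explicit. The same ideas recover the Lyapunov version of the theorem and determine the infimum of the decay rates that the local estimates can guarantee. A chain of unstable subsystems serves as an example.
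\end{abstract}

\section{INTRODUCTION}

Estimating the state of a large network, such as a process plant or a vehicle platoon, requires the network to be detectable. For nonlinear systems, this requirement is commonly expressed by incremental input/output-to-state stability (\mbox{i-IOSS}) \cite{sontag_97}, \cite{allan_21}: two trajectories with similar disturbances and similar outputs must eventually have similar states. Time-discounted versions of this property \cite{knuefer_20} underlie stability results for moving horizon estimation \cite{schiller_23}. Since checking \mbox{i-IOSS} directly is expensive in high dimensions, one would like to infer it from the components of the network.

Small-gain theorems serve this purpose. For input-to-state stability (ISS), two coupled systems are treated in \cite{jiang_94}, general networks in \cite{dashkovskiy_07}, and networks described by dissipation inequalities in \cite{dashkovskiy_11}. An abstract small-gain theorem with applications to incremental stability and detectability is given in \cite{ingalls_02}, and exponential ISS of a feedback loop is studied in \cite{guiver_23}. For exponential \mbox{i-IOSS} of finite discrete-time networks, the small-gain theorem is due to Gatke, Schiller, and M\"uller \cite[Theorem~1]{gatke_26}. Their proof, the only one of which we are aware, builds on \cite{guiver_23}. It replaces the discounted sums in the local estimates by suprema and derives a uniform bound. It then regains decay by restarting the estimates on sufficiently long time windows and iterating a perturbed gain matrix. Finally, it returns from suprema to discounted sums through an exponential version of \cite[Prop.~2.5]{allan_21}, which is invoked without being derived.

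In this note, we prove the same theorem, with the same hypotheses and conclusion, without any of these steps. We keep the discounted sums and show by induction that the state difference of each subsystem is bounded by a fixed multiple of one scalar sequence, namely the discounted sum required in the conclusion. The tools are classical. Certifying stability of a nonnegative matrix by a positive vector is standard for positive systems \cite{rantzer_15}, and it is used for Lyapunov constructions in \cite{dashkovskiy_11} and \cite[Theorem~2]{gatke_26}. The induction is a comparison argument of discrete Gronwall type, as used for Volterra difference equations, see, e.g., \cite{zouyousefain_90}, \cite{ngoc_17}. Our contribution is the observation that these tools apply directly to the local trajectory estimates and settle the theorem in one telescoping step.

Section~\ref{sec:setup} fixes the setting, and Section~\ref{sec:IOSS} contains the complete proof. The remaining parts are complements: Section~\ref{sec:lyap} treats the Lyapunov version, Section~\ref{sec:rate} the attainable decay rates, and Section~\ref{sec:example} an example. We close in Section~\ref{sec:conclusion}.

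\subsection{Notation and preliminaries}

The sets of integers in $[a,b]$ and $[a,\infty)$ are written $\mathbb{I}_{[a,b]}$ and $\mathbb{I}_{\geq a}$. We use $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, and we set $\|x\|_P^2 := x^TPx$ for positive semidefinite ($P \succeq 0$) or positive definite ($P \succ 0$) matrices. The column vector with blocks $x^{(1)},\dots,x^{(M)}$ is $[x^{(i)}]_{i=1}^M$, and $\mathbf{1}$ is the vector of ones. Inequalities between vectors, including strict ones, hold in every component. Empty sums are zero. If the spectral radius of a square matrix $K$ satisfies $\rho(K)<1$, then the Neumann series $\sum_{k=0}^\infty K^k$ converges.

\section{SETUP}
\label{sec:setup}

As in \cite{gatke_26}, the network consists of finitely many subsystems
\begin{subequations}
\label{eq:sub}
\begin{align}
x_{t+1}^{(i)} &= f_i(x_t^{(i)},u_t^{(i)},w_t^{(i)},z_t^{(i)}),\\
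y_t^{(i)} &= h_i(x_t^{(i)},u_t^{(i)},w_t^{(i)},z_t^{(i)}),
\end{align}
\end{subequations}
where $i\in\mathbb{I}_{[1,M]}$ and $t\in\mathbb{I}_{\geq 0}$. The real vectors $x^{(i)}$, $u^{(i)}$, $w^{(i)}$, and $y^{(i)}$ are the state, control input, disturbance, and output. The vector $z^{(i)}$ collects the states $x^{(j)}$ of the neighbors $j\in\mathcal{N}_i\subseteq\mathbb{I}_{[1,M]}\setminus\{i\}$. With $x_t := [x_t^{(i)}]_{i=1}^M$, and $u_t$, $w_t$, $y_t$ formed likewise, the overall system reads
\begin{equation}
x_{t+1}=f_\Sigma(x_t,u_t,w_t),\quad y_t=h_\Sigma(x_t,u_t,w_t).
\label{eq:sys}
\end{equation}

A \emph{pair of trajectories} of (\ref{eq:sys}) consists of two solutions $(x,w,y)$ and $(\tilde x,\tilde w,\tilde y)$ with a common control input and arbitrary initial states and disturbances. Pairs of trajectories of (\ref{eq:sub}) are defined in the same way, with arbitrary sequences $z^{(i)}$ and $\tilde z^{(i)}$. In particular, every pair for (\ref{eq:sys}) yields a pair for each subsystem. We write $\Delta x := x-\tilde x$, and similarly for all other signals.

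\begin{definition}[exponential i-IOSS]
\label{def:IOSS}
System (\ref{eq:sys}) is exponentially i-IOSS if, for some $\eta_\Sigma\in(0,1)$ and $p_\Sigma,q_\Sigma,r_\Sigma>0$, every pair of trajectories satisfies
\begin{align}
\|\Delta x_t\| &\leq \eta_\Sigma^t p_\Sigma\|\Delta x_0\| \nonumber\\
&\quad+\sum_{k=0}^{t-1}\eta_\Sigma^{t-k-1}\big(q_\Sigma\|\Delta w_k\|+r_\Sigma\|\Delta y_k\|\big)
\label{eq:goal}
\end{align}
for all $t\in\mathbb{I}_{\geq0}$.
\end{definition}

\begin{definition}[exponential i-IOSS Lyapunov function]
\label{def:lyap}
A function $V_\Sigma$ is an exponential i-IOSS Lyapunov function for (\ref{eq:sys}) if, for some $P_{\Sigma1},P_{\Sigma2}\succ0$, $Q_\Sigma,R_\Sigma\succeq0$, and $\lambda_\Sigma\in(0,1)$, the values $V_{\Sigma,t}:=V_\Sigma(x_t,\tilde x_t)$ satisfy
\begin{subequations}
\begin{gather}
\|\Delta x_t\|_{P_{\Sigma1}}^2\leq V_{\Sigma,t}\leq\|\Delta x_t\|_{P_{\Sigma2}}^2, \label{eq:lyap_a}\\
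V_{\Sigma,t+1}\leq(1-\lambda_\Sigma)V_{\Sigma,t}+\|\Delta w_t\|_{Q_\Sigma}^2+\|\Delta y_t\|_{R_\Sigma}^2 \label{eq:lyap_b}
\end{gather}
\end{subequations}
for every pair of trajectories and all $t\in\mathbb{I}_{\geq0}$.
\end{definition}

\section{DETECTABILITY OF THE NETWORK}

\subsection{Exponential i-IOSS estimate}
\label{sec:IOSS}

The hypothesis on the subsystems is that of \cite[Assumption~1]{gatke_26}.

\begin{assumption}
\label{ass:IOSS}
For each $i\in\mathbb{I}_{[1,M]}$, there are $\eta_i\in(0,1)$, $p_i,q_i,r_i>0$, and $g_{ij}>0$, $j\in\mathcal{N}_i$, such that every pair of trajectories of (\ref{eq:sub}) satisfies
\begin{equation}
\|\Delta x_t^{(i)}\|\leq\eta_i^tp_i\|\Delta x_0^{(i)}\|+\sum_{k=0}^{t-1}\eta_i^{t-k-1}s_k^{(i)}
\label{eq:local}
\end{equation}
for all $t\in\mathbb{I}_{\geq0}$, where
\begin{equation*}
s_k^{(i)}:=q_i\|\Delta w_k^{(i)}\|+r_i\|\Delta y_k^{(i)}\|+\sum_{j\in\mathcal{N}_i}g_{ij}\|\Delta x_k^{(j)}\|.
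\end{equation*}
\end{assumption}

We set $g_{ij}:=0$ for $j\notin\mathcal{N}_i$ and form the nonnegative gain matrix
\begin{equation}
G:=\big[g_{ij}/(1-\eta_i)\big]_{i,j=1}^M.
\label{eq:G}
\end{equation}

\begin{theorem}[{small-gain theorem \cite[Theorem~1]{gatke_26}}]
\label{theo:IOSS}
If Assumption~\ref{ass:IOSS} holds and $\rho(G)<1$, then system (\ref{eq:sys}) is exponentially i-IOSS.
\end{theorem}

The small-gain condition supplies one weight for each subsystem, and with these weights the desired bound reproduces itself in (\ref{eq:local}).

\begin{proof}
Let $c:=\max_i\max\{p_i,q_i,r_i\}$ and $v:=c\sum_{k=0}^\infty G^k\mathbf{1}$. Then $v\geq c\mathbf{1}$ and $Gv=v-c\mathbf{1}<v$, that is, $\sum_j g_{ij}v_j<(1-\eta_i)v_i$ for all $i$. Therefore,
\begin{equation}
\eta_\Sigma:=\max_{i}\Big(\eta_i+\frac{1}{v_i}\sum_{j}g_{ij}v_j\Big)\in(0,1).
\label{eq:rate}
\end{equation}
Fix a pair of trajectories of (\ref{eq:sys}), put $d_k:=\|\Delta w_k\|+\|\Delta y_k\|$, and let
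\begin{equation*}
b_t:=\eta_\Sigma^t\|\Delta x_0\|+\sum_{k=0}^{t-1}\eta_\Sigma^{t-k-1}d_k\geq 0,
\end{equation*}
so that $b_{k+1}=\eta_\Sigma b_k+d_k$. We show by induction on $t$ that
\begin{equation}
\|\Delta x_t^{(i)}\|\leq v_ib_t\quad\text{for all } i\in\mathbb{I}_{[1,M]}.
\label{eq:claim}
\end{equation}
Suppose that (\ref{eq:claim}) holds at all times $k<t$, which is vacuous for $t=0$. For these $k$, the bounds $q_i,r_i\leq v_i$ and (\ref{eq:rate}) give
\begin{equation*}
s_k^{(i)}\leq v_id_k+(\eta_\Sigma-\eta_i)v_ib_k=v_i(b_{k+1}-\eta_ib_k).
\end{equation*}
We insert this and $p_i\|\Delta x_0^{(i)}\|\leq v_ib_0$ into (\ref{eq:local}). The sum telescopes:
\begin{align*}
\|\Delta x_t^{(i)}\|&\leq v_i\Big(\eta_i^tb_0+\sum_{k=0}^{t-1}\big(\eta_i^{t-k-1}b_{k+1}-\eta_i^{t-k}b_k\big)\Big)\\
&=v_ib_t.
\end{align*}
This proves (\ref{eq:claim}). Hence $\|\Delta x_t\|\leq\|v\|\,b_t$, which is (\ref{eq:goal}) with $p_\Sigma=q_\Sigma=r_\Sigma=\|v\|$.
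\end{proof}

\begin{remark}
\label{rem:weights}
The constants are obtained by solving the linear system $v-Gv=c\mathbf{1}$, and any other $v\geq c\mathbf{1}$ with $Gv<v$ works as well. Moreover, (\ref{eq:local}) is used only along the given pair of trajectories and only from the initial time zero. The proof therefore applies verbatim to time-varying subsystems that satisfy (\ref{eq:local}). Likewise, if (\ref{eq:local}) is known only for trajectories within given constraint sets, then (\ref{eq:goal}) follows for the network trajectories within these sets.
\end{remark}

\subsection{Lyapunov counterpart}
\label{sec:lyap}

The second theorem of \cite{gatke_26} starts from local Lyapunov functions instead of trajectory estimates. Its original proof is already short, and we include the result to show that the same choice of weights covers it.

\begin{assumption}
\label{ass:lyap}
For each $i\in\mathbb{I}_{[1,M]}$, there are a function $V^{(i)}$, matrices $P_1^{(i)},P_2^{(i)}\succ0$ and $Q_i,R_i\succeq0$, and constants $\lambda_i\in(0,1)$ and $\gamma_{ij}>0$, $j\in\mathcal{N}_i$, such that the values $V_t^{(i)}:=V^{(i)}(x_t^{(i)},\tilde x_t^{(i)})$ satisfy
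\begin{subequations}
\begin{equation}
\|\Delta x_t^{(i)}\|_{P_1^{(i)}}^2\leq V_t^{(i)}\leq\|\Delta x_t^{(i)}\|_{P_2^{(i)}}^2,
\label{eq:loc_a}
\end{equation}
\begin{align}
V_{t+1}^{(i)}&\leq(1-\lambda_i)V_t^{(i)}+\sum_{j\in\mathcal{N}_i}\gamma_{ij}V_t^{(j)}\nonumber\\
&\quad+\|\Delta w_t^{(i)}\|_{Q_i}^2+\|\Delta y_t^{(i)}\|_{R_i}^2
\label{eq:loc_b}
\end{align}
\end{subequations}
for every pair of trajectories of (\ref{eq:sub}) and all $t\in\mathbb{I}_{\geq0}$.
\end{assumption}

Let $\Lambda:=\mathrm{diag}(\lambda_1,\dots,\lambda_M)$ and $\Gamma:=[\gamma_{ij}]_{i,j=1}^M$, where $\gamma_{ij}:=0$ for $j\notin\mathcal{N}_i$.

\begin{theorem}[{Lyapunov version \cite[Theorem~2]{gatke_26}}]
\label{theo:lyap}
If Assumption~\ref{ass:lyap} holds and $\rho(\Lambda^{-1}\Gamma)<1$, then system (\ref{eq:sys}) has an exponential i-IOSS Lyapunov function.
\end{theorem}

Whereas \cite{gatke_26} uses a weighted sum of the local functions, our weights lead to the weighted maximum familiar from positive systems \cite{rantzer_15}.

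\begin{proof}
The vector $v:=\sum_{k=0}^\infty(\Lambda^{-1}\Gamma)^k\mathbf{1}$ satisfies $v\geq\mathbf{1}$ and $\Gamma v=\Lambda(v-\mathbf{1})$. Define $V_\Sigma:=\max_iV^{(i)}/v_i$ and $\lambda_\Sigma:=\min_i\lambda_i/v_i\in(0,1)$. Using $V_t^{(j)}\leq v_jV_{\Sigma,t}$ for all $j$ in (\ref{eq:loc_b}), we get
\begin{equation*}
V_{t+1}^{(i)}\leq(v_i-\lambda_i)V_{\Sigma,t}+\|\Delta w_t^{(i)}\|_{Q_i}^2+\|\Delta y_t^{(i)}\|_{R_i}^2.
\end{equation*}
Dividing by $v_i\geq1$ and maximizing over $i$ gives (\ref{eq:lyap_b}) with the block-diagonal matrices $Q_\Sigma:=\mathrm{diag}(Q_i)$ and $R_\Sigma:=\mathrm{diag}(R_i)$. The maximum of $M$ nonnegative numbers lies between their mean and their sum. Thus, (\ref{eq:loc_a}) implies (\ref{eq:lyap_a}) with $P_{\Sigma1}:=\frac1M\mathrm{diag}(P_1^{(i)}/v_i)$ and $P_{\Sigma2}:=\mathrm{diag}(P_2^{(i)}/v_i)$.
\end{proof}

\subsection{Decay rate and sharpness}
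\label{sec:rate}

Running the induction of Section~\ref{sec:IOSS} with a vector-valued bound shows which decay rates follow from Assumption~\ref{ass:IOSS}. The relevant matrix is
\begin{equation}
A:=\mathrm{diag}(\eta_1,\dots,\eta_M)+[g_{ij}]_{i,j=1}^M.
\end{equation}
Part~(a) below is a standard fact on nonnegative matrices, proved here for completeness.

\begin{proposition}
\label{prop:rate}
Let Assumption~\ref{ass:IOSS} hold.
\begin{itemize}
\item[(a)] We have $\rho(G)<1$ if and only if $\rho(A)<1$.
\item[(b)] If $\sigma\in(0,1)$ and $\|A^t\|\leq\kappa\sigma^t$ for all $t\in\mathbb{I}_{\geq0}$, then (\ref{eq:goal}) holds with $\eta_\Sigma=\sigma$, $p_\Sigma=\kappa\max_ip_i$, $q_\Sigma=\kappa\max_iq_i$, and $r_\Sigma=\kappa\max_ir_i$. Such a $\kappa$ exists whenever $\rho(A)<\sigma<1$.
\item[(c)] There is a linear network that satisfies Assumption~\ref{ass:IOSS} with the same constants and for which (\ref{eq:goal}) can hold only if $\eta_\Sigma\geq\rho(A)$. This network is not exponentially i-IOSS if $\rho(G)\geq1$.
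\end{itemize}
\end{proposition}

\begin{proof}
(a) A nonnegative matrix $K$ has $\rho(K)<1$ if and only if $Kv<v$ for some $v>0$. Indeed, if $\rho(K)<1$, take $v=\sum_{k=0}^\infty K^k\mathbf{1}$. Conversely, $Kv\leq\theta v$ with $\theta\in(0,1)$ gives $K^tv\leq\theta^tv$, so $K^t\to0$. It remains to note that $Gv<v$ and $Av<v$ are equivalent, row by row.

(b) Define vectors $\beta_k=[\beta_k^{(i)}]_{i=1}^M$ by $\beta_0^{(i)}:=p_i\|\Delta x_0^{(i)}\|$ and $\beta_{k+1}:=A\beta_k+e_k$, where
\begin{equation*}
e_k:=\big[q_i\|\Delta w_k^{(i)}\|+r_i\|\Delta y_k^{(i)}\|\big]_{i=1}^M.
\end{equation*}
If $\|\Delta x_k^{(j)}\|\leq\beta_k^{(j)}$ for all $j$ and all $k<t$, then $s_k^{(i)}\leq\beta_{k+1}^{(i)}-\eta_i\beta_k^{(i)}$ for these $k$, and (\ref{eq:local}) telescopes to $\|\Delta x_t^{(i)}\|\leq\beta_t^{(i)}$. By induction, this holds for all $t$. Hence,
\begin{equation*}
\|\Delta x_t\|\leq\|\beta_t\|\leq\kappa\sigma^t\|\beta_0\|+\kappa\sum_{k=0}^{t-1}\sigma^{t-k-1}\|e_k\|.
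\end{equation*}
The stated constants follow from $\|\beta_0\|\leq(\max_ip_i)\|\Delta x_0\|$ and $\|e_k\|\leq(\max_iq_i)\|\Delta w_k\|+(\max_ir_i)\|\Delta y_k\|$. If $\sigma>\rho(A)$, then $(A/\sigma)^t\to0$, so $\kappa$ exists.

(c) Evaluating (\ref{eq:local}) at $t=0$ shows that $p_i\geq1$. By variation of constants, the scalar subsystems
\begin{equation*}
x_{t+1}^{(i)}=\eta_ix_t^{(i)}+\sum_{j\in\mathcal{N}_i}g_{ij}x_t^{(j)}+q_iw_t^{(i)},\quad y_t^{(i)}=0,
\end{equation*}
therefore satisfy (\ref{eq:local}). For $w=\tilde w$, we have $\Delta x_t=A^t\Delta x_0$. Thus, (\ref{eq:goal}) implies $\rho(A)^t\leq\|A^t\|\leq p_\Sigma\eta_\Sigma^t$ for all $t$, and so $\eta_\Sigma\geq\rho(A)$. The last assertion follows from (a).
\end{proof}

\begin{remark}
When $\rho(G)<1$, parts (b) and (c) identify $\rho(A)$ as the infimum of the rates that are valid for all networks with the given local constants. A particular network may decay faster, and it may be exponentially i-IOSS even though $\rho(G)\geq1$.
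\end{remark}

\begin{remark}
\label{rem:size}
If all row sums and all column sums of $A$ are at most $\sigma<1$, then $\|A\|\leq(\|A\|_1\|A\|_\infty)^{1/2}\leq\sigma$, and (b) applies with $\kappa=1$. In this case, $p_\Sigma$, $q_\Sigma$, and $r_\Sigma$ are simply the largest local constants. In particular, the factor $\sqrt{M}$ discussed in \cite[Remark~1]{gatke_26} does not appear in (\ref{eq:goal}).
\end{remark}

\section{EXAMPLE}
\label{sec:example}

Consider a chain of $M\geq2$ subsystems with $\mathcal{N}_i=\{i-1,i+1\}\cap\mathbb{I}_{[1,M]}$ and
\begin{subequations}
\begin{align}
x_{1,t+1}^{(i)}&=2x_{1,t}^{(i)}+w_{1,t}^{(i)},\\
x_{2,t+1}^{(i)}&=\tfrac12x_{2,t}^{(i)}+\sin x_{1,t}^{(i)}\nonumber\\
&\quad+\tfrac15\sum_{j\in\mathcal{N}_i}\sin x_{2,t}^{(j)}+w_{2,t}^{(i)},\\
y_t^{(i)}&=x_{1,t}^{(i)}.
\end{align}
\end{subequations}
Each subsystem is unstable, and the coupling acts through the unmeasured states. Since the sine function has Lipschitz constant one,
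\begin{align*}
\|\Delta x_{t+1}^{(i)}\|&\leq\tfrac12\|\Delta x_t^{(i)}\|+\|\Delta w_t^{(i)}\|+\sqrt5\,\|\Delta y_t^{(i)}\|\\
&\quad+\tfrac15\sum_{j\in\mathcal{N}_i}\|\Delta x_t^{(j)}\|.
\end{align*}
Iterating this inequality verifies Assumption~\ref{ass:IOSS} with $\eta_i=\frac12$, $p_i=q_i=1$, $r_i=\sqrt5$, and $g_{ij}=\frac15$ for $j\in\mathcal{N}_i$.

The row sums of $G$ are at most $\frac45$. By Remark~\ref{rem:weights}, we may take $v=\sqrt5\,\mathbf{1}$, which yields (\ref{eq:goal}) with $\eta_\Sigma\leq\frac9{10}$ and $p_\Sigma=q_\Sigma=r_\Sigma=\sqrt{5M}$. As $A$ is symmetric with row sums at most $\frac9{10}$, Remark~\ref{rem:size} also gives (\ref{eq:goal}) with $\eta_\Sigma=\frac9{10}$, $p_\Sigma=q_\Sigma=1$, and $r_\Sigma=\sqrt5$, for every finite length of the chain.

\section{CONCLUSION}
\label{sec:conclusion}

We have proved the small-gain theorem of \cite{gatke_26} for exponential \mbox{i-IOSS} of finite discrete-time networks using one positive vector and one telescoping induction. Because the discounted sums are kept throughout, the proof needs no preliminary boundedness argument, no time windows, and no equivalence between different formulations of \mbox{i-IOSS}. It provides explicit constants, and under the small-gain condition its vector-valued variant attains every rate in $(\rho(A),1)$. No rate below $\rho(A)$ can be deduced from the local constants alone.

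\end{document}
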